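\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\sR}{\mathsf R}
\newcommand{\sP}{\mathsf P}
\newcommand{\sC}{\mathsf C}
\newcommand{\uh}{\underline h}

\begin{document}
\title{An Exact Folk Theorem with a Sharp Threshold for the\\ Impulse--Regime Switching Game of Vertical Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the commodity game of A\"id, Campi, Li and Ludkovski, a producer moves a Brownian price by impulses and a consumer switches its drift. We study this game in history-dependent pure strategies, with concave quadratic profits, impulse cost $\kappa_0+\kappa_1|\xi|$ and a fixed discount rate. Let $U$ and $V$ be the producer's values when the drift is steered for him and against him, and let $\Delta$ be the larger of the limits of $U-V$ at $\pm\infty$. The Nash plays are exactly those along which the producer's continuation payoff stays above $V$ and the consumer's stays finite. Our main result is that all of them are subgame perfect if and only if $\Delta>\kappa_0$. This condition does not involve the consumer's profit or switching costs, and at every discount rate it holds for small $\kappa_0$ and fails for large $\kappa_0$. When it holds, demand cycles of any period are subgame perfect, however costly switching is. The same threshold governs extreme prices: equilibrium prices obey a uniform Gaussian tail bound if and only if $\Delta\le\kappa_0$.
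\end{abstract}
\tableofcontents

\section{Introduction}

Commodity prices go through swings that last for decades, as documented by Erten and Ocampo (2013) \cite{EO}. A\"id, Campi, Li and Ludkovski (2020) \cite{ACLL} proposed a strategic explanation. An upstream producer makes the price jump by opening or closing capacity. A downstream consumer reverses the price trend by moving to or from a substitute. Both actions carry fixed costs. These authors compute three types of threshold equilibria, in which the price stays in a bounded range and the consumer switches never, once or forever. They leave open which other equilibria exist. The answer decides what the model predicts: are cycles and bounded prices consequences of vertical competition, or of the choice of one equilibrium among many?

In this paper the firms may react to the whole history, and we look for all equilibrium plays. Two functions of the price organize the answer. The first, $U$, is what the producer would earn if he also controlled the drift at no cost. The second, $V$, is what he earns when the drift is steered against him. Each solves a one-dimensional free boundary problem, and $U-V$ is constant near $+\infty$ and near $-\infty$. We call $\Delta$ the larger of the two constants and compare it with the fixed cost $\kappa_0$ of one impulse.

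For all parameter values, a play is a Nash play exactly when the producer's continuation payoff always exceeds $V$ and the consumer's is finite (Theorem~\ref{th:nash}). This is the easier statement, because it may use threats that nobody would carry out. Our main result, Theorem~\ref{th:main}, determines when credible threats do equally well:
\[
\text{every Nash play is subgame perfect}\quad\Longleftrightarrow\quad \Delta>\kappa_0 .
\]
When $\Delta>\kappa_0$ we thus obtain the exact set of subgame perfect plays, with no passage to a limit in the discount rate and no public randomization. This set does not depend on the consumer's profit function or switching costs. When $\Delta\le\kappa_0$ the model has real restrictions. Large switching costs make switches rare in every subgame perfect equilibrium, and all equilibrium prices satisfy a common Gaussian tail bound, which fails when $\Delta>\kappa_0$ (Theorem~\ref{th:tails}). For $\Delta\le\kappa_0$ we neither describe the subgame perfect plays completely nor prove that one exists.

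The reason that the cost of a \emph{single} impulse matters is the following. To punish the consumer, the producer demands a series of costly switches and raises the price step by step for as long as she refuses. At each step he expects her to comply at once and then to steer the drift in his favour. Past steps are sunk, so the prize $U-V$ has to pay for only one more. A consumer who keeps refusing faces all of them. Our construction keeps her continuation payoff bounded, and for plays with uniform margins it also works when her losses are capped at a sufficiently high level (Theorem~\ref{th:floor}).

Work on nonzero-sum games with lumpy actions has concentrated on Markov equilibria. See A\"id et al.\ (2020) \cite{ABCCV} for impulse games, Li and Ludkovski (2018) \cite{LL} for switching games, and D\'ecamps et al.\ (2024) \cite{DGM} and Christensen and Schultz (2024) \cite{CS} for wars of attrition. To our knowledge, the set of subgame perfect plays has not been determined before for a nonzero-sum stochastic impulse game. Theorem~\ref{th:nash} is in the spirit of Buckdahn, Cardaliaguet and Rainer (2004) \cite{BCR}, who characterize Nash payoffs under continuous controls. Dutta (1995) \cite{Du} proves a folk theorem for finite stochastic games with patient players. Closest to Theorem~\ref{th:main} are the results at a fixed discount rate of Bergin and MacLeod (1993) \cite{BM} for repeated games and of P\k{e}ski and Wiseman (2015) \cite{PW} for finite stochastic games with short periods. There the payoffs are flows, so punishing for an instant costs almost nothing. Lipman and Wang (2009) \cite{LW} show that switching costs alter the folk theorem for repeated games. Here every action has a fixed cost, and this creates the threshold.

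Several ideas in our construction are borrowed. Restarting a punishment against the latest deviator is due to Abreu (1988) \cite{Ab}, and rewarding the punisher to Fudenberg and Maskin (1986) \cite{FM}. The costly penance followed by a reward is the stick and carrot of Abreu (1986) \cite{Ab86}. The use of a promised payoff driven by Brownian motion follows Sannikov (2007) \cite{Sa}.

Section~\ref{sec:model} defines the game. Section~\ref{sec:br} introduces $U$, $V$ and the two sanctions. Section~\ref{sec:eq} states the main results and Section~\ref{sec:where} locates the threshold. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{The model}\label{sec:model}

\subsection{Description}

The data are those of \cite{ACLL}. The price is
\[
X_t=x_0+\int_0^t\mu_u\,du+\sigma W_t+\sum_{\tau_i\le t}\xi_i ,
\]
where $W$ is the canonical Brownian motion and $\sigma>0$. The producer (he, index $p$) chooses the dates $\tau_i$ and the impulses $\xi_i\in\R$. An impulse costs
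\[
K(\xi)=\kappa_0+\kappa_1|\xi|,\qquad \kappa_0>0,\quad \kappa_1\ge0 .
\]
The consumer (she, index $c$) switches the drift between $\mu_-<0$ and $\mu_+>0$ at dates $\sigma_j$. Leaving regime $\mu_\pm$ costs $h_\pm>0$. The profit rates $\pi_p$ and $\pi_c$ are strictly concave quadratic functions of the price, and both firms discount at rate $\beta>0$. We write
\[
\uh=\min h_\pm,\qquad \bar h=\max h_\pm,\qquad \bar\mu=\max|\mu_\pm|,\qquad
\LL^mf=\tfrac12\sigma^2f''+mf'-\beta f .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Equilibrium}

A \emph{move} is an impulse or a switch. A \emph{history} $H$ consists of a date $t$, the path of $W$ on $[0,t]$, and a finite chronological list of dated moves. Together with the initial state, it determines the current price $X(H)$ and regime. Its truncations, which are totally ordered, are its \emph{predecessors}. As in \cite{ABCCV}, and unlike in \cite{ACLL}, a firm may move several times at one date. The next definition imposes the kind of regularity that is usual in continuous-time games; compare Stinchcombe (1992) \cite{St}.

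\begin{definition}[Strategies]
A strategy of a firm is a Borel map that assigns to every history either one of the firm's moves or ``wait'', such that for every history and every continuation of its Brownian path:
\begin{enumerate}
\item[(S1)] if no further move is recorded, the set of present and future dates at which a move is prescribed is empty or has a least element, and this first date is a Borel function of the history and the path;
\item[(S2)] if the firm follows the strategy and its rival never moves, it makes finitely many moves in bounded time.
\end{enumerate}
\end{definition}

A pair $s=(s_p,s_c)$ is played from $H$ as follows. Time runs until a move is prescribed, the move is recorded, and the procedure repeats. If both firms want to move, the producer has priority and only his move is recorded. The payoff $J_i(H;s)$ is firm $i$'s expected future profit net of its future costs, discounted to the date of $H$. It lies in $[-\infty,\infty)$, since profit rates are bounded above. By (S2), moves can accumulate in finite time only if both firms move infinitely often, and then both receive $-\infty$.

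The \emph{play} of $s$ is the set of histories that it passes through from the initial history, for all Brownian paths. Any adapted sequence of moves that does not accumulate, made at stopping times of the canonical filtration, is a play: the firms follow the sequence while the record agrees with it, and wait otherwise.

\begin{definition}[Equilibria]
A pair $s$ is optimal at $H$ if both payoffs $J_i(H;s)$ are finite and no firm can raise its payoff at $H$ by changing its strategy. It is a Nash equilibrium if it is optimal at every history of its own play, and a subgame perfect equilibrium if it is optimal at every history.
\end{definition}

We require optimality along every Brownian path, rather than almost every path, to keep null sets out of the statements. A play is called Nash, or subgame perfect, if it is the play of such an equilibrium.

Two more terms will be used throughout. Fix a pair $s$ and a predecessor $G$ of some history. The producer \emph{departs} from $s$ at $G$ if what he does there differs from $s_p(G)$. The consumer departs at $G$ if the producer does not move there and what she does differs from $s_c(G)$. By (S1), a firm that departs has a first departure. To \emph{restart} a pair after $G$ is to apply it to the rest of the history, taking as the new origin the history just after the move made at $G$, or $G$ itself if no move is made there.

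\section{Best--response bounds and sanctions}\label{sec:br}

\subsection{The producer's extreme values}

We first solve an impulse control problem with one drift on each side of a free point. The solution is a band, as in Constantinides and Richard (1978) \cite{CR} and Harrison, Sellke and Taylor (1983) \cite{HST}.

\begin{prop}\label{p:band}
For all $m_\ell,m_h\in\R$ there are points $x_\ell<x_\ell^*\le z\le x_h^*<x_h$ and a function $F$ with Lipschitz derivative, of class $\mathcal C^2$ off $\{x_\ell,x_h\}$, with the following properties. Put $m(x)=m_\ell$ for $x<z$ and $m(x)=m_h$ for $x\ge z$.
\begin{enumerate}
\item[(a)] $\LL^{m(x)}F(x)+\pi_p(x)$ vanishes on the band $(x_\ell,x_h)$ and is negative outside $[x_\ell,x_h]$.
\item[(b)] $F'>0$ on $(x_\ell,z)$, $F'<0$ on $(z,x_h)$, and $F''<0$ on $[x_\ell^*,x_h^*]$.
\item[(c)] $F(x)\ge F(y)-K(y-x)$ for all $x,y$, with equality if $x\le x_\ell$ and $y=x_\ell^*$, or if $x\ge x_h$ and $y=x_h^*$.
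\end{enumerate}
\end{prop}

Let $U$ be such a function for $(m_\ell,m_h)=(\mu_+,\mu_-)$, where the drift points towards $z$. Let $V$ be one for $(m_\ell,m_h)=(\mu_-,\mu_+)$, where it points away from $z$. Fix $a>0$ such that both closed bands lie in $(-a,a)$. By (c), $U-V$ is constant on $(-\infty,-a]$ and on $[a,\infty)$. We set
\begin{equation}
\Delta=\max\{U(-a)-V(-a),\ U(a)-V(a)\}.
\end{equation}
If $\kappa_1=0$, then $\Delta=\max U-\max V$, and $\Delta>\kappa_0$ simply says that $\min U>\max V$.

The \emph{safe strategy} of the producer uses the thresholds of $V$: he sends the price to $x_\ell^*$ when $X\le x_\ell$, and to $x_h^*$ when $X\ge x_h$. Let $V(x)+\rho(x)$ be his payoff from this strategy when the drift equals $\mu_+$ forever.

\begin{prop}\label{p:bounds}
The following hold at every history $H$.
\begin{enumerate}
\item[(a)] Every pair gives the producer at most $U(X(H))$. For each $\eps>0$ there is a pair $\sR$ of threshold strategies, not depending on $H$, that gives him at least $U(X(H))-\eps$. The consumer's payoff $w^{\sR}(x,\mu)$ under $\sR$ is bounded and continuous in $x$.
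\item[(b)] The safe strategy gives him strictly more than $V(X(H))$ against every strategy of the consumer.
\end{enumerate}
Moreover $\rho$ is bounded and continuous, $\rho_0:=\inf\rho>0$, and $U-V\ge\rho_0$.
\end{prop}

\subsection{Sanctions}

A sanction must hold one firm down while leaving the other with something to lose.

\begin{definition}[Sanctions]
A sanction against firm $i$ is a pair of strategies, depending in a Borel way on the initial state, with two properties. First, the rival of $i$ waits at the initial history. Second, at every history that contains no departure by the rival, both payoffs are finite and the strategy of $i$ is a best response. Such histories are called loyal.
\end{definition}

\begin{prop}\label{p:prod}
For every $\eps\in(0,\rho_0/2)$ there is a sanction $\sP_\eps$ against the producer that gives him $V(x)+\eps$ from every initial state $(x,\mu)$. At loyal histories the consumer's payoff is at least a constant $-B_\eps$. She is told to wait during an initial period whose length $\delta_\eps>0$ does not depend on the state or on the moves made.
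\end{prop}

Propositions~\ref{p:bounds} and~\ref{p:prod} identify $U$ as the supremum of the producer's payoffs and $V$ as his minimax value. In particular both are unique. The next proposition is the core of the paper.

\begin{prop}\label{p:cons}
Assume $\Delta>\kappa_0$. There is $\eps_0>0$ with the following property. For every $n\ge1$ there is a sanction $\sC_n$ against the consumer that gives her at most $-n$ from every initial state, and gives the producer at least $V(X(H))+\eps_0$ at every loyal history $H$. The same holds if $\pi_c$ is replaced by $\max(\pi_c,-M)$, for all $M$ above some $M_n<\infty$.
\end{prop}

\section{Equilibria}\label{sec:eq}

\subsection{Nash plays}

Call a play \emph{viable} if at each of its histories $H$ the continuation payoffs satisfy
\begin{equation}\label{eq:viable}
J_p(H)>V(X(H))\qquad\text{and}\qquad J_c(H)>-\infty .
\end{equation}
Given the first inequality, the second says only that the expected discounted number of future switches is finite. Viability therefore does not depend on $\pi_c$ or $h_\pm$.

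\begin{theorem}\label{th:nash}
For all parameter values, a play is Nash if and only if it is viable.
\end{theorem}

\subsection{Subgame perfect plays}

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(a)] If $\Delta>\kappa_0$, a play is subgame perfect if and only if it is viable.
\item[(b)] If $\Delta\le\kappa_0$, there is a constant $C$, independent of $h_\pm$ and of the initial state, such that every subgame perfect equilibrium satisfies
\[
J_c(H)\ge-C\big(1+X(H)^2\big)\ \text{ for all } H,\qquad
\E\sum_je^{-\beta\sigma_j}\le\frac{C(1+x_0^2)}{\uh}.
\]
In particular, some Nash plays are not subgame perfect.
\end{enumerate}
\end{theorem}

By Proposition~\ref{p:bounds}(b), any play in which the producer uses the safe strategy satisfies the first inequality in \eqref{eq:viable}. So does the play of $\sR$ when $\eps<\rho_0$. This gives the following.

\begin{corollary}
Assume $\Delta>\kappa_0$. For all $\pi_c$ and $h_\pm$, subgame perfect equilibria in pure strategies exist. Every deterministic sequence of switching dates with $\sum_je^{-\beta\sigma_j}<\infty$ occurs in one of them. The producer's subgame perfect payoffs have infimum $V(x_0)$ and supremum $U(x_0)$, and the consumer's are unbounded below.
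\end{corollary}

Thus a market without any switch and a market with demand cycles of any given period are equally consistent with equilibrium. The producer's priority, viewed in \cite{ACLL} as a source of advantage, secures him nothing beyond his minimax value in this case.

\subsection{Range of the price}

Let $\widehat X_t=\sup_{t\le u\le t+1}|X_u|$ be the peak of the price over one unit of time.

\begin{theorem}\label{th:tails}
\begin{enumerate}
\item[(a)] If $\Delta\le\kappa_0$, there are $c,C>0$ such that $\PP(\widehat X_t>L)\le Ce^{-cL^2}$ for every Nash play, every initial state, all $t\ge1$ and all $L>0$.
\item[(b)] If $\Delta>\kappa_0$, there are $c,C>0$ such that, for every initial state and every $L>0$, some subgame perfect play has $\PP(\widehat X_1>L)\ge ce^{-CL}$.
\end{enumerate}
\end{theorem}

\subsection{Bounded losses for the consumer}

The consumer's constraint disappears from \eqref{eq:viable} because her quadratic profit is unbounded below. For plays with uniform margins, large finite losses are enough.

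\begin{theorem}\label{th:floor}
Assume $\Delta>\kappa_0$ and fix $\eps,B>0$. For all large $M$, in the game where the consumer's profit rate is $\max(\pi_c,-M)$, every play with $J_p\ge V(X)+\eps$ and $J_c\ge-B$ at all its histories is subgame perfect.
\end{theorem}

\section{Location of the threshold}\label{sec:where}

\begin{prop}\label{p:where}
Fix $\sigma,\mu_\pm,\pi_p$ and $\kappa_1$.
\begin{enumerate}
\item[(a)] For every $b>0$ there is $c>0$ such that $\Delta\ge c\,\kappa_0^{3/4}/\beta$ whenever $\beta,\kappa_0\in(0,b]$.
\item[(b)] For fixed $\beta$, $\Delta$ is bounded above uniformly in $\kappa_0$.
\end{enumerate}
\end{prop}

At every discount rate, therefore, $\Delta>\kappa_0$ for small $\kappa_0$ and $\Delta\le\kappa_0$ for large $\kappa_0$. For given $\kappa_0$, the inequality $\Delta>\kappa_0$ holds when the firms are patient enough.

As an illustration, take the values of \cite[Section 4]{ACLL}: $\beta=0.1$, $\sigma=0.25$, $\mu_\pm=\pm0.1$, $\pi_p(x)=\frac14(x-2)(6-x)$ and $\kappa_1=0$. By symmetry $z=4$, and each of $U$ and $V$ is found from one scalar equation. A numerical solution, which is not used in any proof, gives
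\[
\begin{array}{c|ccc}
\kappa_0&1&1.8&3\\\hline
\Delta&1.3&1.8&2.4
\end{array}
\]
So $\Delta-\kappa_0$ changes sign near $\kappa_0=1.8$. The value $\kappa_0=3$ used in \cite{ACLL} falls under Theorems~\ref{th:main}(b) and~\ref{th:tails}(a), while $\kappa_0=1$ falls under the folk theorem.

\section{Conclusion}\label{sec:concl}

The predictions of this model of vertical competition depend on one comparison: what control of the demand trend is worth to the producer at extreme prices, against the fixed cost of one change of capacity. If the former is larger, subgame perfection imposes nothing beyond the producer's individual rationality and finite payoffs. Predictions about cycles then need a further selection principle, such as the Markov property. Otherwise switching costs and price tails are disciplined in every subgame perfect equilibrium. A full description of the subgame perfect plays in this second case remains open.

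\section{Proofs}\label{sec:proofs}

When we work from a given history, we take its date as the origin of time.

\subsection{Proof of Proposition~\ref{p:band}}

\begin{proof}
Write $\pi=\pi_p$ and let $\bar x$ be its maximizer.

\emph{Step 1: one side.} For $z,\nu\in\R$ let $f$ solve $\LL^{m_h}f+\pi=0$ on $[z,\infty)$ with $f(z)=\nu$ and $f'(z)=0$. Let $\theta_2<0<\theta_1$ be the roots of $\frac12\sigma^2\theta^2+m_h\theta=\beta$. Then
\[
f(x)=\frac{\pi(x)}\beta+\frac{m_h\pi'(x)}{\beta^2}+\text{const}+A_1e^{\theta_1(x-z)}+A_2e^{\theta_2(x-z)} .
\]
Solving for $A_1$ and using $1/\theta_1+1/\theta_2=m_h/\beta$, we find that $A_1$ is a positive multiple of $\nu-\nu_0(z)$, where
\[
\beta\nu_0(z)=\pi(z)+\pi'(z)/\theta_1+\text{const}.
\]
For $x>z$, $f'(x)$ is an increasing affine function of $\nu$. Put $Q(z,\nu)=\int_z^\infty(-\kappa_1-f')^+dx$. On $\{\nu>\nu_0(z)\}$ this function is finite and continuous, and it is strictly decreasing in $\nu$ where it is positive. It tends to $\infty$ as $\nu\downarrow\nu_0(z)$ and to $0$ as $\nu\to\infty$. Hence $Q(z,\nu)=\kappa_0$ has a unique solution $\nu_h(z)>\nu_0(z)$, which is continuous in $z$.

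The formula for $\nu_0$ gives $\beta\nu_h(z)>\pi(z)$ for very negative $z$. For $z\ge\bar x$ we have $\beta\nu_h(z)<\pi(z)$. Indeed, suppose that $z\ge\bar x$ and $\beta\nu>\pi(z)$. Then $f''(z)>0$, and at a first later zero of $f'$ we would have $\frac12\sigma^2f''=\beta f-\pi>0$, which is impossible. So $f'\ge0$ and $Q=0$. By continuity of $f'$ in $\nu$, the same holds when $\beta\nu=\pi(z)$.

\emph{Step 2: matching.} The mirror construction on $(-\infty,z]$ with drift $m_\ell$ gives a continuous $\nu_\ell(z)$, with $\beta\nu_\ell<\pi$ for $z\le\bar x$ and $\beta\nu_\ell>\pi$ for large $z$. So $\nu_\ell(z)=\nu_h(z)=:\nu$ for some $z$, and $\beta\nu<\pi(z)$ on whichever side of $\bar x$ this point lies. The two solutions join at $z$ with the same second derivative, which is negative.

\emph{Step 3: shape.} We treat the right side. Since $\LL^{m_h}f''=-\pi''>0$, the function $f''$ has no nonnegative interior local maximum. It starts negative and tends to $+\infty$. It is therefore negative up to a point $\hat x$ and positive afterwards. As $Q>0$, the set $\{f'<-\kappa_1\}$ is an interval $(x_h^*,x_h)$ with $z\le x_h^*<\hat x<x_h$. Let $F=f$ on $[z,x_h]$ and continue it with slope $-\kappa_1$. Do the same on the left. Then (b) holds. For $y<x$,
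\[
F(y)-F(x)-\kappa_1(x-y)=\int_y^x(-\kappa_1-F')\le\kappa_0 ,
\]
with equality if $y=x_h^*$ and $x\ge x_h$. With its mirror image this proves (c).

For $x>x_h$ the function $\LL^{m_h}F+\pi$ starts at $-\frac12\sigma^2f''(x_h)<0$ and has derivative $\beta\kappa_1+\pi'(x)$. Differentiating the equation at $\hat x$ gives $\pi'(\hat x)=\beta f'(\hat x)-\frac12\sigma^2f'''(\hat x)<-\beta\kappa_1$. So that derivative is negative, and (a) follows.
\end{proof}

\subsection{Proof of Proposition~\ref{p:bounds}}

\begin{proof}
For $F\in\{U,V\}$ define the running regret and the impulse regret
\[
r_F(x,\mu)=-\LL^\mu F(x)-\pi_p(x),\qquad k_F(x,y)=F(x)-F(y)+K(y-x)\ge0 .
\]
The function $r_F$ is bounded below. If moves almost surely do not accumulate, then
\begin{equation}\label{eq:regret}
J_p(H)=F(X(H))-\E\Big[\int_0^\infty e^{-\beta t}r_F(X_t,\mu_t)\,dt+\sum_ie^{-\beta\tau_i}k_{F,i}\Big],
\end{equation}
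where $k_{F,i}$ is the regret of the $i$th impulse. To see this, apply It\^o's formula on $[0,T]$. The stochastic integral is a martingale because $F'$ is bounded. As $F$ is bounded above, letting $T\to\infty$ gives ``$\ge$''. The converse is trivial if $J_p=-\infty$. Otherwise $\E\int_0^\infty e^{-\beta t}X_t^2dt<\infty$, so $e^{-\beta T}\E|F(X_T)|\to0$ along a sequence, and equality follows.

(a) Proposition~\ref{p:band} shows that, for $\mu=\mu_\pm$,
\begin{equation}\label{eq:rU}
r_U\ge0,\qquad cx^2-C\le r_U(x,\mu)\le C(1+x^2).
\end{equation}
Hence $J_p\le U$. To define $\sR$, use the thresholds of $U$ and a small $\eta>0$. In regime $\mu_+$, the consumer switches if $X\ge z+\eta$, and the producer sends the price to $x_\ell^*$ if $X\le x_\ell$. In regime $\mu_-$, she switches if $X\le z-\eta$, and he sends it to $x_h^*$ if $X\ge x_h$. These impulses have no regret. The running regret vanishes unless $|X-z|\le\eta$, where it is $O(\eta)$. We choose $\eta$ so that it is at most $\beta\eps$.

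Under $\sR$ the price stays in the closed band after the initial moves. Impulses never carry it across $z$. Between two switches it must therefore travel a distance $\eta$ by drift and noise alone. The drift is bounded, so the expected discounted number of switches is bounded, and so is $w^{\sR}$. On $[x_\ell,z+\eta]$, $w^{\sR}(\cdot,\mu_+)$ is the value of an exit problem and is continuous. It is constant to the left of this interval and equals $w^{\sR}(\cdot,\mu_-)-h_+$ to the right. With the symmetric statement for $\mu_-$, this gives continuity on $\R$.

(b) Now use the thresholds of $V$, and let
\[
g(x,\mu)=\mu V'(x)-\min\{\mu_-V'(x),\mu_+V'(x)\}\ge0 .
\]
This function is bounded, and $-r_V\le g$ with equality in the band. The safe strategy makes finitely many impulses in bounded time whatever the drift, so moves do not accumulate when it is used. By \eqref{eq:regret}, for pairs without accumulation,
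\begin{equation}\label{eq:g}
J_p(H)\le V(X(H))+\E\int_0^\infty e^{-\beta t}g(X_t,\mu_t)\,dt,\quad\text{with equality for the safe strategy.}
\end{equation}
Under the safe strategy the price hits $z$ with positive probability. Just after that date there is a time interval without moves. By the law of the iterated logarithm, $X-z$ takes both signs in it. So $g>0$ on a set of times of positive measure, which proves (b).

In particular $\rho>0$. This function is continuous on the closed band, being again the value of an exit problem. It equals $\rho(x_\ell^*)$ on $(-\infty,x_\ell]$ and $\rho(x_h^*)$ on $[x_h,\infty)$. Hence $\rho_0>0$. Finally $V+\rho\le U$ by (a).
\end{proof}

\subsection{Proof of Proposition~\ref{p:prod}}

\begin{proof}
The producer uses the safe strategy at all histories. The consumer alternates between two phases, starting with the first. Here $z$ is the point associated with $V$.

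A \emph{hostile phase} starts with an account $S=\eps$, which evolves by
\[
\dot S=\beta S-g(X,\mu).
\]
The consumer waits for a time $\delta_\eps$. She then switches to $\mu_+$ whenever $X\ge z+\eta$ and to $\mu_-$ whenever $X\le z-\eta$. The phase ends at the first history with $S\ge\rho(X)$.

A \emph{peaceful phase} follows. She switches if the regime is $\mu_-$ and waits otherwise. After the producer's first departure in this phase, a hostile phase is restarted.

Choose $\delta_\eps<\beta^{-1}\log2$ with $\delta_\eps\sup g\le\eps/2$. Choose $\eta$ such that $[z-\eta,z+\eta]$ lies in the band and $g\le\beta\eps/2$ on it. At time $t$ into a hostile phase we have $S\le\eps e^{\beta t}$, so the phase lasts at least $\beta^{-1}\log 2$. It begins with a waiting period, and within each phase moves are triggered by closed conditions. Hence (S1) and (S2) hold.

At loyal histories $S\ge\eps/2$. This is clear during the waiting period. Afterwards $g\le\beta\eps/2$ at almost all times, so $\dot S\ge\beta(S-\eps/2)$. Put $S=\rho(X)$ in peaceful phases. Then $S$ is positive and bounded. From a loyal history, and for any strategy of the producer without accumulation, consider
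\[
e^{-\beta t}S_t+\int_0^te^{-\beta u}g(X_u,\mu_u)\,du .
\]
This process is constant in hostile phases. It is a martingale in a peaceful phase up to the producer's departure, by the definition of $\rho$ and \eqref{eq:g}. At changes of phase it can only jump down. By \eqref{eq:g} his payoff is at most $V(X)+S$.

Safe impulses leave $\rho(X)$ unchanged. So if he uses the safe strategy, a hostile phase can end only with $S=\rho(X)$, and a peaceful phase never ends. The process is then a martingale and his payoff equals $V(X)+S$. The safe strategy is thus a best response, with initial value $V(x)+\eps$. When both firms comply, the price stays in the closed band and the switches are counted as in the proof of Proposition~\ref{p:bounds}(a). This gives $B_\eps$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:cons}}

\begin{proof}
Reflecting the price if necessary, assume that $U-V=\Delta$ on $[a,\infty)$. Choose $\xi,\eps_0>0$ with
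\begin{equation}\label{eq:choice}
\bar k+4\eps_0\le\Delta,\qquad 4\eps_0\le\rho_0,\qquad\text{where }\ \bar k=\kappa_0+2\kappa_1\xi .
\end{equation}
Note that $k_U(x,x+\xi)=\bar k$ for $x\ge a$. Let $\sR$ be the pair of Proposition~\ref{p:bounds}(a) for $\eps_0$. Write $\pi=\max(\pi_c,-M)$ for the consumer's profit rate, with $0<M\le\infty$. The function $w^{\sR}$ is continuous for each $M$, and $|w^{\sR}|\le B_0$ for a constant independent of $M$. Put
\[
w_1=-B_0-\bar h,\qquad w_2=w_1-1 .
\]
Increasing $n$, we may assume $-n\le w_2$.

\emph{Step 1: a bounded floor.} Take $\theta>0$ with $\frac12\sigma^2\theta^2+\mu_-\theta-\beta\ge1$. Take $A>0$ with $Ae^{\theta x}\ge\pi_c(x)+\beta(n+1)+1$ for all $x$. Let $\chi$ be a bounded $\mathcal C^2$ function with bounded derivatives, such that $\chi'>0$ and $\chi(x)=e^{\theta x}$ for $x\le a+1$. Set
\[
\varphi=-n-1-A\chi,\qquad M_n=1+\beta(n+1)+\max_\pm\sup_x|\LL^{\mu_\pm}\varphi(x)| .
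\]
Let $M\ge M_n$. Choose $a_1>a+1$ with $\pi_c\le-M_n$ on $[a_1,\infty)$, and put $I=[a+1,a_1]$. For $x\le a+1$ we have $\LL^{\mu_\pm}\varphi\le\beta(n+1)-Ae^{\theta x}$. It follows that, for some $c_0,C_0>0$,
\begin{equation}\label{eq:phi}
\LL^{\mu_\pm}\varphi+\pi\le-1\ \text{ off } I,\qquad
\LL^{\mu_\pm}\varphi+\pi\le C_0\ \text{ on }\R,\qquad
\varphi(x)-\varphi(x+\xi)\ge c_0\ \text{ on } I .
\end{equation}

\emph{Step 2: the strategies.} Let $\Lambda$ be a large number, fixed in Step 5. To each history we attach a phase, a promise $w$ and a clock $Z\in[0,1]$. There are three phases: debt, lottery and reward. In the first two we use the function
\[
f=\varphi\ \text{ (debt)},\qquad f=\Lambda\sinh\ \text{ (lottery)} .
\]
Between moves, $w$ is defined pathwise by requiring that $S=w-f(X)$ solve
\begin{equation}\label{eq:S}
\dot S=\beta S-\LL^{\mu}f(X)-\pi(X).
\end{equation}
The promise is continuous at passages between these two phases. By It\^o's formula, between moves,
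\begin{equation}\label{eq:w}
dw=\big(\beta w-\pi(X)\big)dt+\sigma f'(X)\,dW .
\end{equation}
The sanction starts in the debt phase with $w=\varphi(X)+1\le-n$ and $Z=0$.
\begin{itemize}
\item \emph{Debt.} The clock grows at rate $\Lambda^2(1+X^2)$ until it reaches $1$. The consumer is to switch when $Z=1$. Any switch, prescribed or not, raises $w$ by its cost and resets $Z$ to $0$. The producer is to raise the price by $\xi$ when $S\le0$ and $X\in I$. Impulses leave $w$ unchanged. When $w\ge w_1$, a lottery begins.
\item \emph{Lottery.} Both firms are to wait. The clock is frozen, and moves do not affect $w$. When $w\le w_2$, a debt phase begins. When $w\ge w^{\sR}(X,\mu)$, the reward begins.
\item \emph{Reward.} The firms are to play $\sR$, and we put $w=w^{\sR}(X,\mu)$. After the consumer's first departure in this phase, the sanction is restarted.
\end{itemize}
A lottery starts with $w_1\le w<-B_0$, so it does not end at once.

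\emph{Step 3: admissibility.} Every debt phase starts with $\inf\varphi<w\le w_1-1$ and $S\ge1$. Fix a Brownian path, a bounded time interval and a bound on the price. By \eqref{eq:S} and uniform continuity, there is then a fixed positive time during which a new debt phase, in the absence of moves, neither ends nor calls for an impulse. So every history contains finitely many phases, and the construction is well defined. Within a phase, moves are triggered by closed conditions. After a restart both firms wait for a positive time. Hence (S1) holds.

For (S2), note that all prescribed impulses land in a fixed compact set. When one firm complies and the other is idle, the price is therefore bounded in bounded time. The clock keeps the consumer's debt switches apart, and a reward never ends if she complies. If she is idle, there are finitely many phases in bounded time by the previous paragraph. In a debt phase each impulse requires $S\le0$ and raises $S$ by at least $c_0$, while $\dot S\ge\beta S-C_0$ in between. So the producer's impulses do not accumulate either. The same observations exclude accumulation when both comply.

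\emph{Step 4: the consumer's best response.} At loyal histories $S\ge0$ in every debt phase. Indeed, $S$ starts at $1$ or more and jumps only upwards. By \eqref{eq:phi} and \eqref{eq:S} it cannot descend to $0$ at a price outside $I$, and at a price in $I$ the producer then intervenes. Consequently
\[
\inf\varphi\le w\le B_0\qquad\text{at all loyal histories.}
\]
Start from a loyal history. Let the producer comply and let the consumer use any strategy without accumulation. Consider
\[
N_t=e^{-\beta t}w_t+\int_0^te^{-\beta u}\pi(X_u)\,du-\sum_{\sigma_j\le t}e^{-\beta\sigma_j}h_j ,
\]
where $h_j$ is the cost of the $j$th switch. By \eqref{eq:w}, $N$ is a local martingale between moves in debt and lottery phases. There it does not jump at impulses or at debt switches, and it jumps down at lottery switches. It can only jump down when a reward begins. It is a martingale during the reward up to her departure. At that point it jumps down, because $\varphi+1\le-n<-B_0$. So $N$ is a local supermartingale. As $w$ is bounded and $\pi$ is bounded above, localization and monotone convergence show that her payoff is at most the current $w$.

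If she complies, there is no switch in a lottery. Both $w$ and $w^{\sR}(X,\mu)$ are then continuous in time during a lottery, so the reward begins with $w=w^{\sR}(X,\mu)$. None of the downward jumps occurs, and her payoff equals $w$. Compliance is thus a best response, and her initial payoff is $\varphi(x)+1\le-n$.

\emph{Step 5: the producer's margin.} Let both firms comply from a loyal history with price $x$. In the reward phase the producer gets at least $U(x)-\eps_0\ge V(x)+\eps_0$. Otherwise let $T$ be the date at which the reward begins. We bound his regret in \eqref{eq:regret} with $F=U$. After $T$ it is at most $\eps_0$.

For the running regret before $T$, consider
\[
\Psi=(w-\inf\varphi)^2+\uh^2Z ,
\]
which is bounded independently of $\Lambda$. At a switch the first term gains at least $\uh^2$ and the second loses $\uh^2$. So $\Psi$ has no negative jumps before $T$. By \eqref{eq:w}, the drift of $e^{-\beta t}\Psi$ is $e^{-\beta t}$ times
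\[
2(w-\inf\varphi)\big(\beta w-\pi(X)\big)+\sigma^2f'(X)^2+\uh^2\dot Z-\beta\Psi\ \ge\ \min(\sigma^2,\uh^2)\,\Lambda^2(1+X^2)-C .
\]
Here we used the clock in debt phases and $\cosh^2x\ge1+x^2$ in lotteries. The constant $C$ does not depend on $\Lambda$. After localization we obtain
\[
\E\int_0^Te^{-\beta t}(1+X_t^2)\,dt\le C/\Lambda^2 .
\]
By \eqref{eq:rU}, the running regret before $T$ is at most $\eps_0$ for large $\Lambda$, uniformly over loyal histories.

It remains to count the impulses before $T$. Take $\Lambda^2>C_0/\min(1,\uh,c_0)$. At the start of a debt phase, and after any switch or impulse within it, we have $S\ge\min(1,\uh,c_0)$. The account then falls at rate at most $C_0$, while the next switch or the end of the phase comes within time $\Lambda^{-2}$. So $S$ does not return to $0$. There is therefore at most one impulse before $T$. If there is one, it occurs within time $\Lambda^{-2}$, at a price in $I$, and has regret $\bar k$.

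If $x\ge a$, his payoff is thus at least $U(x)-\bar k-2\eps_0\ge V(x)+\eps_0$, by \eqref{eq:choice}. If $x<a$, an impulse requires the price to rise by $1$ within time $\Lambda^{-2}$. For large $\Lambda$ this has probability at most $\eps_0/\bar k$, and his payoff is at least $U(x)-3\eps_0\ge V(x)+\eps_0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:nash}, \ref{th:main}(a) and~\ref{th:floor}}

By Proposition~\ref{p:bounds}(b), every Nash play is viable, and hence so is every subgame perfect play. We prove the converses. Let $s^0$ be a pair whose play is viable.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
\emph{Step 1: construction.} We attach to every history a \emph{current pair}, and each firm does what the current pair prescribes. Initially it is $s^0$. Under $s^0$ both firms are monitored. Under a sanction only the rival of the sanctioned firm is monitored.

Let $G$ be the first departure of a monitored firm from the current pair $s$. If both firms are monitored and depart at $G$, we blame the producer. We restart after $G$ a sanction against the blamed firm, namely $\sP_{1/n}$ or $\sC_n$. The integer $n$ is the least one with $n>2/\rho_0$ and, respectively,
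\begin{equation}\label{eq:level}
V(X(G))+1/n\le J_p(G;s)\qquad\text{or}\qquad -n\le J_c(G;s).
\end{equation}
It exists by viability if $s=s^0$, and by Propositions~\ref{p:prod} and~\ref{p:cons} otherwise. This sanction becomes the current pair.

If both firms keep failing to move, these changes may accumulate at some date. At the first history of that date we then start $\sP_{\eps_*}$, where $\eps_*\in(0,\rho_0/2)$ is fixed. The next change needs a recorded switch or a delay of at least $\delta_{\eps_*}$. So a history contains finitely many accumulation dates, and the current pair is defined everywhere by a countable Borel recursion.

\emph{Step 2: admissibility.} Condition (S1) could fail only just after a departure $G$ at which no move is made. In that case the blamed firm was told to move at $G$ itself, and its rival waits for a positive time after $G$. So (S1) holds. A firm that follows its strategy never departs. From any history the current pair then changes at most once more, and (S2) follows.

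\emph{Step 3: optimality.} Fix a history with current pair $s$. It lies on the play of $s^0$ or is loyal for the sanction $s$. If both firms comply, $s$ is played forever and both payoffs are finite. A sanctioned firm cannot change the current pair by deviating, and its strategy is a best response.

Now let a monitored firm deviate, and let $G$ be its first departure. Up to $G$ the play is that of $s$. If the firm is the consumer, she gets at most $-n$ from $G$ on. If it is the producer, put $x=X(G)$. Making no impulse at $G$ gives him at most $V(x)+1/n$. An impulse to $y$ gives him at most $V(y)+1/n-K(y-x)\le V(x)+1/n$. By \eqref{eq:level}, in each case the continuation payoff at $G$ is at most that of compliance. The strong Markov property at the date of $G$ shows that the deviation is not profitable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nash}]
Use the same construction, with no further change after the first one. Replace $\sC_n$ by the following pair. The consumer never switches. The producer waits one unit of time, sends the price to a level $L_n$, and never moves again. The drift is bounded and $\pi_c\to-\infty$ at infinity, so for large $L_n$ no strategy gives the consumer more than $-n$ against this, from any initial state. The first-departure argument of Step 3 applies at every history of the play of $s^0$.
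\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:floor}]
Decrease $\eps$ so that $\eps\le\eps_0$, fix $n\ge\max(B,B_\eps)$ and take $M\ge M_n$. The floor only raises the consumer's payoffs, so Proposition~\ref{p:prod} remains valid. Run the construction with just the two sanctions $\sP_\eps$ and $\sC_n$, and with $\eps_*=\eps$. The inequalities \eqref{eq:level}, with $\eps$ in place of $1/n$, hold at every departure.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:main}(b) and~\ref{th:tails}}

Assume first that $\Delta\le\kappa_0$. Call an impulse from $x$ to $y$ \emph{affordable} if $U(y)-K(y-x)>V(x)$. By Proposition~\ref{p:bounds}, every impulse of a Nash play is affordable. So is every impulse prescribed at any history by a subgame perfect equilibrium.

Put $a_2=a$ if $\kappa_1=0$, and $a_2=a+\kappa_0/(2\kappa_1)$ otherwise. We claim that
\[
V(x)+\kappa_1(y-x)\ge V(y)\qquad\text{whenever } y\ge a_2 \text{ and } x\le y .
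\]
For $x\ge a$ this holds because $V$ is nonincreasing on $[a,\infty)$. For $x<a$, the bound $V(x)\ge V(a)-K(a-x)$ shows that the left side is at least $V(y)-\kappa_0+2\kappa_1(y-a)$, which suffices if $\kappa_1>0$. If $\kappa_1=0$, then $V(y)=\max V-\kappa_0=\min V$, and the claim is clear.

For such $x$ and $y$ we get $U(y)-K(y-x)-V(x)\le\Delta-\kappa_0\le0$. With the mirror statement, an affordable impulse lands in $[-a_2,a_2]$ or between $0$ and $x$. Look at the last visit of the price to $[-a_2,a_2]$ in a time interval $[v,u]$, if there is one. After it the price keeps its sign and impulses only reduce $|X|$. So along any path with affordable impulses,
\begin{equation}\label{eq:inward}
|X_u|\le\max(a_2,|X_v|)+\bar\mu(u-v)+\sigma\operatorname*{osc}_{[v,u]}W,\qquad v\le u .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Let the consumer stop switching from $H$ on. Moves do not accumulate, by (S2), and all subsequent impulses are affordable. By \eqref{eq:inward} she gets at least $-C(1+X(H)^2)$, with $C$ independent of $h_\pm$. Her initial equilibrium payoff is at most $\beta^{-1}\max\pi_c-\uh\,\E\sum_je^{-\beta\sigma_j}$, which gives the second bound. A play in which the producer uses the safe strategy and the consumer switches at $N$ fixed dates in $[0,1]$ is viable. It violates that bound for large $N$.
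\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tails}]
(a) At every history of a Nash play, the expected future regret $U-J_p$ is less than $\sup(U-V)<\infty$. By \eqref{eq:regret} and \eqref{eq:rU}, there is a constant $C_1$, the same for all plays, such that
\[
\E\Big[\int_v^tX_u^2\,du\,\Big|\,\mathcal F_v\Big]\le C_1,\qquad t-1\le v\le t .
\]
Let $Y=\int_{t-1}^tX_u^2\,du$. Iterated conditioning, as in Khasminskii's lemma, gives $\E Y^k\le k!\,C_1^k$. Hence $\E e^{Y/(2C_1)}\le2$. Squaring \eqref{eq:inward} and averaging over $v\in[t-1,t]$ gives
\[
\widehat X_t^2\le C\Big(1+Y+\big(\operatorname*{osc}_{[t-1,t+1]}W\big)^2\Big).
\]
By the Cauchy--Schwarz inequality, $\E e^{c\widehat X_t^2}\le C$ for some uniform $c$ and $C$.

(b) Now $\Delta>\kappa_0$. Keep the orientation and the objects $\xi,\bar k,\eps_0,\sR$ chosen at \eqref{eq:choice}. Fix $q\in(0,1)$ with $\bar kq/(1-q)\le\eps_0$. For an integer $N$, define a play as follows.

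The firms follow $\sR$ until date $1$. They then wait until the price hits $-a$ or $a+2$, for at most a time $\delta\le1/2$. We choose $\delta$, independently of $N$, so that this wait has regret at most $\eps_0/2$. If $a+2$ is hit, they continue to wait through up to $N+1$ consecutive trials of length $\tau$. A trial fails as soon as $W$ has moved by $\vartheta\sqrt\tau$ since its start, where $\vartheta$ is chosen so that a trial succeeds with probability $q$. After each of the first $N$ successes the producer raises the price by $\xi$. The firms return to $\sR$ if $a+2$ is missed, after a failure, or after the last trial. Take $\tau$ so small that the trials together last less than $1/2$, have running regret at most $\eps_0/2$, and move the price by less than $1$ apart from the impulses.

During the trials the price exceeds $a$, and the expected future regret is at most $\bar k/(1-q)+2\eps_0\le\bar k+3\eps_0<\Delta$. At all other histories it is at most $\bar kq/(1-q)+2\eps_0\le3\eps_0<\rho_0$. The consumer's payoffs are finite. So the play is viable, hence subgame perfect. At date $1$ the price lies in a fixed compact subset of $(-a,a)$, so $a+2$ is hit with probability at least some $c>0$ independent of $N$. Therefore $\PP(\widehat X_1>N\xi)\ge cq^N$. Take $N=\lceil L/\xi\rceil$.
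\end{proof}

\subsection{Proof of Proposition~\ref{p:where}}

\begin{proof}
(a) Constants are uniform over $\beta,\kappa_0\in(0,b]$, and thresholds are those of $V$.

\emph{Step 1: the band stays bounded.} The producer can reset the price to $0$ whenever $|X|\ge1$. As $V$ is his minimax value, this gives $\beta V(x)\ge-C(1+|x|)$. Since $\beta V(z)<\pi_p(z)$, the point $z$ is bounded. If $x_h$ is large, then on $[x_h-1,x_h]$
\[
\tfrac12\sigma^2V''+\mu_+V'=\beta V-\pi_p\ge cx_h^2 .
\]
Integrating backwards from $V'(x_h)\le0$ gives $V(x_h-1)-V(x_h)\ge cx_h^2$. The left side is at most $K(1)$. So $x_h$ is bounded, and likewise $x_\ell$.

\emph{Step 2: a renewal inequality.} Let $d=x_h-x_\ell$. Assume that $l:=x_h-z\ge d/2$, the other case being symmetric. Let $D=U-V$, and let $y\in\{x_\ell^*,x_h^*\}$ be the target at which $D$ is smaller. By Proposition~\ref{p:band}(c), $D\ge D(y)$ outside the open band. In particular $\Delta\ge D(y)$. In the band $\LL^{\mu_-}D\le-g(\cdot,\mu_-)$, and $g(\cdot,\mu_-)=(\mu_+-\mu_-)|V'|$ on $[z,x_h]$. Apply It\^o's formula from $y$, with drift $\mu_-$, up to the exit from the band. This yields
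\[
\beta D(y)\int_{x_\ell}^{x_h}\Gamma(y,x)\,dx\ \ge\ (\mu_+-\mu_-)\int_z^{x_h}\Gamma(y,x)|V'(x)|\,dx ,
\]
where $\Gamma$ is the Green function of $-\LL^{\mu_-}$ on the band. Since $d$ and $\beta$ are bounded, $\Gamma(y,x)$ is uniformly comparable to $(x\wedge y-x_\ell)(x_h-x\vee y)/d$. Hence $\Gamma(y,x)/\int\Gamma(y,\cdot)\ge c/d$ on the middle third of $[z,x_h]$. With $p(u)=V'(z+lu)$ we obtain
\[
\beta\Delta\ge c\int_{1/3}^{2/3}|p(u)|\,du .
\]

\emph{Step 3: the slope is not too small.} Differentiating the equation for $V$ twice gives
\[
\tfrac12\sigma^2p'''+l\mu_+p''-\beta l^2p'=l^3|\pi_p''|\qquad\text{on }[0,1].
\]
So $\|p\|_{\mathcal C^3}\ge cl^3$. Also $\sup|p|\ge\kappa_0/l$, since $V(z)-V(x_h)\ge\kappa_0$. Thus $\|p\|_{\mathcal C^3}\ge c\kappa_0^{3/4}$. One more differentiation shows that $p$ solves a homogeneous fourth-order equation whose constant coefficients stay in a compact set, the leading one being $\sigma^2/2$. A nonzero solution cannot vanish on $[1/3,2/3]$. By compactness, $\int_{1/3}^{2/3}|p|\ge c\|p\|_{\mathcal C^3}$, and (a) follows.

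(b) Let $y$ be the target $x_h^*$ of $U$. Since $U''(y)<0$ and $U'(y)=-\kappa_1$, we have $\beta U(y)\le\pi_p(y)+\bar\mu\kappa_1$. Moreover $U(a)=U(y)-K(a-y)$ and $V(a)\ge V(0)-K(a)$. Therefore
\[
U(a)-V(a)\le\sup_{x}\Big\{\frac{\pi_p(x)+\bar\mu\kappa_1}{\beta}+\kappa_1x\Big\}-V(0).
\]
The strategy of never intervening bounds $V(0)$ from below, independently of $\kappa_0$. The same argument applies at $-a$.
\end{proof}

\end{document}
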